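# Binary-Counter Q-learning for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning controls an unknown system without storing its transition probabilities. In the stochastic shortest path problem, this saving has so far been paid for in regret. The known model-free bound deteriorates with the fourth power of the inverse of the smallest cost, and grows as $K^{4/5}$ over $K$ episodes when costs may vanish. This paper proposes an online algorithm that stores $\tilde O(SA)$ numbers and has regret $\tilde O(B_\star\sqrt{SAK}+B_\star SA)$ for arbitrary costs in $[0,1]$. Here $S$ and $A$ count the states and actions, and $B_\star\ge1$ bounds the optimal expected cost. The algorithm does not need $B_\star$, and a bound on the optimal hitting time enters only through logarithms. The result also improves on model-based algorithms, whose additive term is $B_\star S^2A$ when $B_\star$ is known. Finally, an example shows that the term $B_\star SA$ is necessary, so the bound is optimal up to logarithmic factors for every number of episodes.

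## 1. Introduction

Many control tasks end when a target is reached, and not after a fixed number of steps. The stochastic shortest path (SSP) problem [1] is the standard model for such tasks. An agent pays a cost at each step and must reach a goal at the least expected total cost. When the dynamics are unknown, the agent is judged by its regret, the cost it pays over $K$ episodes in excess of the optimum. Three quantities appear in the known bounds: the largest optimal expected cost $B_\star$, the largest expected time $T_\star$ that the optimal policy takes to reach the goal, and the smallest mean cost $c_{\min}$. In this section we take $B_\star\ge1$.

Regret in SSP was first studied in [2]. Rosenberg et al. [3] proved an upper bound with leading term $\tilde O(B_\star S\sqrt{AK})$, and a lower bound $\Omega(B_\star\sqrt{SAK})$ for $K\ge SA$. The leading term of the lower bound was matched in [4] and [5]. In particular, the algorithm EB-SSP of [5] has regret
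$$\tilde O\big(B_\star\sqrt{SAK}+B_\star S^2A\big)$$
when $B_\star$ and a rough bound on $T_\star$ are available. The additive term becomes $B_\star^3S^3A$ when $B_\star$ is unknown. All of these algorithms store an empirical transition kernel, which can have $S^2A$ entries.

Model-free algorithms, such as Q-learning [6], avoid this storage [7]. Chen et al. [8] gave the first model-free regret bound for SSP, namely
$$\tilde O\big(B_\star\sqrt{SAK}+B_\star^5S^2A/c_{\min}^4\big).$$
For $c_{\min}=0$, perturbing the costs turns this into a bound of order $K^{4/5}$.

These results leave two questions open. The first is whether a model-free algorithm can attain the minimax regret for general costs. The second is whether any algorithm can attain it before $K$ is of order $S^3A$, which is when the leading term of [5] starts to dominate.

This paper answers both questions affirmatively with one algorithm, binary-counter Q-learning (BCQL). It stores $\tilde O(SA)$ numbers, performs $\tilde O(A)$ operations per step, and with high probability has regret
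$$\tilde O\big(B_\star\sqrt{SAK}+B_\star SA\big).$$
No estimate of $B_\star$ is used. As in [5], an upper bound on $T_\star$ or a positive lower bound on $c_{\min}$ is used, and it affects only the logarithms. Without prior information of this kind, horizon-free regret is impossible for general costs [9].

BCQL raises a value table in small units and splits the table into logarithmically many increments, following the binary digits of the number of raises. Each increment is evaluated only on transitions observed after it was formed, so no union bound over value functions is needed. The price is that estimates are discarded whenever the counter carries. The main step of the analysis (Lemma 4.3) bounds this price for each state-action pair without a factor $S$, although different states rise at unrelated times.

### 1.1 Literature Review

For finite-horizon problems, optimistic Q-learning was analysed in [10], and the reference-advantage decomposition of [11] made its leading term optimal. The model-free algorithm of [8] builds on that decomposition. An additive term $S^2A$ also appears in the horizon-free, model-based bound of [12]. It was removed in [13] for time-inhomogeneous problems. That argument uses the independence of different layers, which is not available in SSP.

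When a generative model is available, monotone iterates and the estimation of value differences lead to sample-optimal model-free methods [14], [15]. Their analysis rests on the total variance argument of [16]. Recently, [17] covered the full accuracy range of discounted problems with $\tilde O(SA)$ memory, and [17], [18] treated average-reward problems.

The closest technique to ours is that of [17], which combines slow value updates with a dyadic schedule for reusing estimates of value differences. That paper asks how to extend these ideas to online learning. We also use a dyadic schedule, a device that goes back to the logarithmic method of [19]. An online agent, however, cannot sample all pairs or advance all states together. Lemmas 4.3 and 4.5 take the place of that synchronization.

Three smaller ingredients are borrowed. Adding a small cost to every step is standard in SSP [2], [3]. The minimum of several group means was used as an optimistic estimate for bandits in [20]. The discrepancy $d$ of Section 4 is a version of the triangular discrimination, which was used for first-order regret bounds in [21].

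Section 2 fixes the model and collects three probability inequalities. Section 3 describes the algorithm, and Section 4 proves the regret bound. Section 5 gives two examples, including the lower bound, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal S$ be a set of $S$ states, $g\notin\mathcal S$ the goal, and $\mathcal A$ a set of $A$ actions. At step $t$ the agent is in state $s_t$, chooses $a_t$, and observes a cost $c_t\in[0,1]$ and a successor $y_t\in\mathcal S\cup\{g\}$. Given the past, the law of $(c_t,y_t)$ depends only on the pair $p_t=(s_t,a_t)$. This law is unknown, and the cost and successor may be correlated.

For a pair $p$, let $c(p)$ be its mean cost and $P_p$ the law of its successor. A *table* is a function $f$ on $\mathcal S\cup\{g\}$ with $f(g)=0$. We write $P_pf=\mathbb E_{y\sim P_p}f(y)$.

If $y_t\ne g$, then $s_{t+1}=y_t$. Otherwise the episode ends and the next one begins. The initial state $z_\kappa$ of episode $\kappa$ is arbitrary and may depend on the past.

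A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. We assume only that a proper policy exists. Then some proper policy $\pi^\star$ minimizes the expected total cost among proper policies from all states at once. Indeed, one can take a policy that is optimal for the costs $c+\varepsilon$ along a sequence $\varepsilon\downarrow0$ [1]. Let $V^\star$ be its expected cost, $B_\star=\max_sV^\star(s)$, and $T_\star$ its largest expected time to reach $g$.

If episode $K$ ends at step $T_K$, the regret is
$$R_K=\sum_{t=1}^{T_K}c_t-C^\star_K,\qquad C^\star_K=\sum_{\kappa=1}^KV^\star(z_\kappa)\le B_\star K .$$
We set $R_K=\infty$ if one of these episodes never ends. The notation $\lesssim$ hides absolute constants only, and $\tilde O$ also hides logarithms.

The first two lemmas will be used to analyse the estimators.

**Lemma 2.1** (Theorem 1, [22]). *Let $Y_1,\dots,Y_m$ be independent nonnegative random variables with common mean $\mu>0$. Then $\Pr\big(\sum_iY_i<(m+1)\mu\big)\ge1/13$.*

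**Lemma 2.2** (Bernstein's inequality; Theorem 2.10, [23]). *Let $X_1,\dots,X_m$ be independent and centred, with $X_i\le R$ for some $R>0$ and $\sum_i\operatorname{Var}X_i\le v$. Then $\Pr\big(\sum_iX_i>\sqrt{2vu}+Ru\big)\le e^{-u}$ for every $u>0$.*

We also need a time-uniform form of Freedman's inequality [24].

**Lemma 2.3.** *Let $(\xi_t)$ be martingale differences with $|\xi_t|\le R$, and let $v_T$ be the sum of the first $T$ conditional variances. Let $\delta\le1/2$ and $\ell_T=\log(2T^2/\delta)$. With probability at least $1-\delta$,*
$$\sum_{t\le T}\xi_t\le2\sqrt{v_T\ell_T}+R\ell_T\qquad\text{for all }T\ge1 .$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\lambda\sum_{t\le T}\xi_t-\lambda^2v_T)$ is a supermartingale for $0<\lambda\le1/R$. Apply the maximal inequality with $\lambda=1/(iR)$ and failure probability $\delta/(2i^2)$, for $i=1,2,\dots$. With probability at least $1-\delta$,
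$$\sum_{t\le T}\xi_t\le \frac{v_T}{iR}+iR\log\frac{2i^2}{\delta}\qquad\text{for all }i,T .$$
Choose $i=\max\{1,\lceil\sqrt{v_T/\ell_T}/R\rceil\}$. This is at most $T$, because $v_T\le R^2T$ and $\ell_T\ge1$. ∎

## 3. Proposed Algorithm

The algorithm uses many copies of one *lower estimator*. A lower estimator receives nonnegative numbers one at a time and holds an output, which is initially $0$. It reads its inputs in consecutive batches. Its batch number $i=0,1,\dots$ consists of $b$ consecutive groups of $m=2^i$ inputs each. When a batch is complete, the output is replaced by
$$\min_{\text{groups in the batch}}\ \frac{\text{sum of the group}}{m+1}. \tag{1}$$

A batch is opened when its first input arrives. If it is the $r$-th batch opened in the whole run, counting all estimators, its number of groups is
$$b=b_r=\lceil13\log(8r^2/\delta)\rceil .$$
To *restart* an estimator is to return it to its initial condition.

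For integers $k,j\ge0$, write $[k]_j=2^j\lfloor k/2^j\rfloor$. Let $\mathbf 1_s$ be the indicator table of state $s$.

---

**Algorithm 1** Binary-counter Q-learning (BCQL)

**Input:** unit $\eta\in(0,1]$ and confidence $\delta\in(0,1)$.

**Initialize:** table $V=0$, counter $k=0$, and tables $W_j=0$ for $j\ge0$. Each pair $p$ has lower estimators $\hat c(p)$ and $\hat\mu_j(p)$, $j\ge0$.

**For** $t=1,2,\dots$ **do**

1. Compute $Q(s_t,a)=\hat c(s_t,a)+\sum_j\hat\mu_j(s_t,a)$ for all $a$, and choose $a_t\in\arg\min_aQ(s_t,a)$.
2. **Update rule:** $V(s_t)\leftarrow\max\big\{V(s_t),\ \eta\lfloor Q(s_t,a_t)/\eta\rfloor+2\eta\big\}$. Put $k'=\eta^{-1}\sum_sV(s)$.
3. For every $j$ with $[k']_j>k$, set $W_j\leftarrow V-\eta(k'-[k']_j)\mathbf 1_{s_t}$ and restart $\hat\mu_j(p)$ for all $p$. Then set $k\leftarrow k'$.
4. Play $a_t$ and observe $c_t$ and $y_t$.
5. Give $c_t$ to $\hat c(p_t)$. For every $j$ with $2^j\le k$, give $W_j(y_t)-W_{j+1}(y_t)$ to $\hat\mu_j(p_t)$.

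---

We regard each increase in Step 2 as a sequence of raises of size $\eta$, and let $V_k$ be the table after $k$ raises. Thus $0=V_0\le V_1\le\cdots$, and all entries are multiples of $\eta$. Let $k_t$ be the counter after Step 3 of step $t$.

**Remark 3.1.** The condition $[k']_j>k$ is equivalent to $[k']_j\neq[k]_j$. Hence Step 3 maintains
$$W_j=V_{[k]_j},\qquad V_k=\sum_{j\ge0}(W_j-W_{j+1}). \tag{2}$$
The estimators of level $j$ are restarted exactly when $[k]_j$ changes. Between two restarts, the nonnegative table $W_j-W_{j+1}$ is fixed. If $2^j>k$, this table and its estimates are zero, and the level is not stored.

**Remark 3.2.** A lower estimator needs only its output, a running sum, a running minimum and a few counters. By Lemma 4.2 below, at most $J=O(\log(2SB/\eta))$ levels are used with high probability, where $B$ is defined in (3). The memory is then $O(SAJ)$ numbers.

**Remark 3.3.** Step 3 can be carried out lazily. Each estimator records the value of $[k]_j$ at its last restart, and it is restarted on access if that value has changed. Each state $y$ records the counter $k_y$ and the entries $W_j(y)$ just after its last increase. The current $W_j(y)$ equals $V(y)$ if $[k]_j\ge k_y$, and equals the recorded entry otherwise. A step therefore takes $O(AJ)$ arithmetic operations.

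## 4. Main Results and Regret Analysis

We first control the estimators and show that the iterates are bounded. We then bound the total estimation error and deduce the regret bound. Throughout this section,
$$B=\max\{1,B_\star\}+2\eta T_\star,\qquad J=\lfloor\log_2(SB/\eta)\rfloor+1,\qquad\Lambda=\log(1+B/\eta). \tag{3}$$
These quantities appear only in the analysis.

**Lemma 4.1.** *There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which the following holds for every estimator at all times. Suppose it has received $n\ge0$ inputs since it was last started, and the law of its inputs has mean $\mu$ and variance $\sigma^2$. Let $\bar b\ge1$ bound all the $b_r$ used so far. Then*
$$0\le\mu-\text{output}\le\frac{3\bar b\sigma}{\sqrt{n+1}}+\frac{8\bar b^2\mu}{n+1}.$$

*Proof.* We may suppose that the outcomes of each pair are drawn in advance as an i.i.d. list and revealed in order. Whether the $r$-th batch is opened at a given step is determined before the outcome of that step. So are its pair, its sizes $b$ and $m$, and the function that turns outcomes into inputs. Conditionally on this history, the next $bm$ entries of the list give i.i.d. inputs. Define (1) from these entries, whether or not the algorithm later completes the batch.

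If $\mu=0$, all inputs vanish almost surely and the estimate is exact. Let $\mu>0$. By Lemma 2.1, the value (1) exceeds $\mu$ with probability at most $(12/13)^b$. Apply Lemma 2.2 to $\mu$ minus the inputs, with $R=\mu$ and $u=b$. Outside probability $be^{-b}$, every group sum is at least $m\mu-\sigma\sqrt{2mb}-\mu b$. Therefore the value (1) lies in
$$\Big[\mu-\sigma\sqrt{2b/m}-2\mu b/m,\ \ \mu\Big] \tag{4}$$
except with probability $2e^{-b_r/13}\le\delta/(4r^2)$. Let $\mathcal G$ be the event that (4) holds for every batch. Summing over $r$ gives $\Pr(\mathcal G)\ge1-\delta/2$.

If the estimator has completed no batch, its error is $\mu$ and $n+1\le\bar b$, so the claim holds. Otherwise, let $m$ be the group size of its last completed batch. The completed batches contain at most $\bar b(2m-1)$ inputs, and the open one contains fewer than $2m\bar b$. Hence $n+1\le4m\bar b$, and (4) gives the claim. ∎

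For $p=(s,a)$, define the residual
$$x_k(p)=c(p)+2\eta+P_pV_k-V_k(s).$$
Using the outputs held just after Step 3 of step $t$, define the estimation error
$$e_t=c(p_t)+P_{p_t}V_{k_t}-\hat c(p_t)-\sum_j\hat\mu_j(p_t).$$
By (2), $e_t$ is the sum of the errors of the estimators of $p_t$.

**Lemma 4.2.** *On $\mathcal G$, every table $V_k$ that is produced satisfies*
$$x_k(p)\ge0\ \text{ for all }p,\qquad V_k\le V^\star+2\eta T_\star\le B,\qquad k<2^J .$$
*Moreover, $x_{k_t}(p_t)\le e_t+\eta$ at every step.*

*Proof.* We prove $x_k\ge0$ by induction. It holds for $V_0=0$. Suppose Step 2 starts from $V_k$ and raises the state $s$. By Lemma 4.1 and (2), $Q(s,a)\le c(s,a)+P_{s,a}V_k$ for every $a$. Each table $V_i$ produced in this step therefore satisfies
$$V_i(s)\le\min_{a'}Q(s,a')+2\eta\le c(s,a)+2\eta+P_{s,a}V_i\qquad\text{for all }a .$$
At any other state the value is unchanged and $P_pV$ has not decreased. This completes the induction.

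Now iterate $V_k(s)\le c(p)+2\eta+P_pV_k$ along $\pi^\star$. Since $\pi^\star$ is proper, the remainder tends to zero, and $V_k\le V^\star+2\eta T_\star$. It follows that $\eta k=\sum_sV_k(s)\le SB$, so $k<2^J$.

Finally, Step 2 ensures $V_{k_t}(s_t)\ge Q(p_t)+\eta$, with $Q$ as computed in Step 1. Restarts can only lower the outputs, so $Q(p_t)\ge c(p_t)+P_{p_t}V_{k_t}-e_t$. Together these give $x_{k_t}(p_t)\le e_t+\eta$. ∎

Next we measure how much the recent increments of $V$ vary across one transition. For $u,v\ge0$, put
$$d(u,v)=\frac{(u-v)^2}{\max\{u,v\}},\qquad d(0,0)=0 .$$
For $0\le k<2^J$, $0\le j\le J$ and $p=(s,a)$, define
$$G_{k,j}=V_k-V_{[k]_j},\qquad H_k(p)=\eta+\sum_{j=0}^J\mathbb E_{y\sim P_p}\,d\big(G_{k,j}(y),G_{k,j}(s)\big).$$
Note that $G_{k,0}=0$ and $G_{k,J}=V_k$.

A *block of level $j$* is an integer interval $I=[\underline I,\overline I)=[i2^j,(i+1)2^j)$ contained in $[0,2^J)$. For $j<J$, its *parent* $I^+$ is the block of level $j+1$ that contains it. Put
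$$D_I=V_{\underline I}-V_{\underline{I^+}} .$$
This is the table that level $j$ estimates while the counter lies in $I$. It is zero when $I$ is the left half of $I^+$, and it is the increment of $V$ over that left half otherwise. So, within one level, the tables $D_I$ are increments over disjoint intervals.

The following lemma is deterministic. The sum of the maximum norms of the $D_I$ over one level can be of order $SB$, because states rise at different times. The lemma shows that their variances, measured against $H$, add up to only $\tilde O(B)$.

**Lemma 4.3.** *Let $0=V_0\le V_1\le\dots\le V_{2^J}\le B$ be any tables. Fix a pair $p=(s,a)$ and a level $j<J$. Put $\sigma_I^2=\operatorname{Var}_{y\sim P_p}D_I(y)$ and $H_I=\min_{k\in I}H_k(p)$. Then*
$$\sum_{I\text{ of level }j}\frac{\sigma_I^2}{H_I}\le16B(1+J\Lambda).$$

*Proof.* For any block $F$, let $\rho(F)=V_{\overline F}(s)-V_{\underline F}(s)$ be the rise of the state $s$ over $F$. These numbers sum to at most $B$ on each level. Put $w(F)=2\rho(F^+)$, except that $w(F)=B$ for the top block $[0,2^J)$. Then $w$ sums to at most $4B$ on each level.

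Fix a block $I$ of level $j$, an index $k\in I$ with $H_k(p)=H_I$, and a successor $y$. Write $\Delta=D_I(y)-D_I(s)$ and $\rho=\rho(I^+)$. Note that $0\le D_I(s)\le\rho$.

*Case 1: $D_I(y)\le2\rho$.* Then $|\Delta|\le2\rho$. Since $D_I=G_{k,j+1}-G_{k,j}$, some $i\in\{j,j+1\}$ satisfies
$$u:=|G_{k,i}(y)-G_{k,i}(s)|\ge|\Delta|/2 .$$
Also $G_{k,i}(s)\le\rho$. If $\Delta\ne0$, then $\rho>0$ and
$$d\big(G_{k,i}(y),G_{k,i}(s)\big)\ge\frac{u^2}{\rho+u}\ge\frac{\Delta^2/4}{\rho+|\Delta|/2}\ge\frac{\Delta^2}{8\rho}.$$
Hence the successors in this case contribute at most $8\rho(I^+)H_I$ to $\mathbb E\Delta^2$.

*Case 2: $D_I(y)>2\rho$.* Let $F\supseteq I^+$ be the largest block with $D_I(y)>2\rho(F)$. By maximality, $D_I(y)\le w(F)$. Since $0<\Delta\le D_I(y)$, we obtain $\Delta^2\le w(F)D_I(y)$.

Define
$$\tau(I,F)=\mathbb E_{y\sim P_p}\big[D_I(y)\,\mathbf 1\{D_I(y)>2\rho(F)\}\big].$$
The two cases give
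$$\sigma_I^2\le\mathbb E\Delta^2\le8\rho(I^+)H_I+\sum_{F\supsetneq I}w(F)\,\tau(I,F). \tag{5}$$

We now show that a large increment at a successor remains visible in $H$ for the rest of the block $F$. Fix $F$ of level $i>j$. List its blocks of level $j$ from left to right as $I_1,I_2,\dots$, and put $\theta_n=\sum_{l\le n}\tau(I_l,F)\le B$, with $\theta_0=0$. For $k\in I_n$,
$$G_{k,i}\ge\sum_{l\le n}D_{I_l},\qquad G_{k,i}(s)\le\rho(F).$$
If $D_{I_l}(y)>2\rho(F)$ for some $l\le n$, then $G_{k,i}(y)>2G_{k,i}(s)$, and so
$$d\big(G_{k,i}(y),G_{k,i}(s)\big)\ge\tfrac14G_{k,i}(y)\ge\tfrac14\sum_{l\le n}D_{I_l}(y).$$
Taking expectations gives $H_{I_n}\ge\eta+\theta_n/4$. Therefore
$$\sum_n\frac{\tau(I_n,F)}{H_{I_n}}\le4\sum_n\frac{\theta_n-\theta_{n-1}}{4\eta+\theta_n}\le4\int_0^B\frac{d\theta}{4\eta+\theta}\le4\Lambda. \tag{6}$$

Divide (5) by $H_I$ and sum over $I$. The first terms add up to at most $16B$. By (6), the remaining terms add up to at most $4\Lambda\sum_Fw(F)\le16J\Lambda B$, since $F$ ranges over at most $J$ levels. ∎

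For a step $T$, define
$$Z_T=\sum_{t\le T}\big(c(p_t)+H_{k_t}(p_t)\big),\qquad L_T=\log\frac{4SABT}{\eta\delta},$$
$$\Gamma_T=L_T^3\sqrt{BSA\,Z_T}+L_T^4\,BSA .$$
We have $L_T\ge1$, $J\lesssim L_T$ and $\Lambda\le L_T$.

**Lemma 4.4.** *On $\mathcal G$, $\sum_{t\le T}e_t\lesssim\Gamma_T$ for every $T$.*

*Proof.* At most $T(J+1)$ batches are opened by step $T$, so we may take $\bar b=b_{T(J+1)}\lesssim L_T$. Consider an estimator whose pair is played $N\le T$ times between two restarts. Summing Lemma 4.1 over $n=0,\dots,N-1$, its errors at these plays add up to at most
$$6\bar b\sigma\sqrt N+8\bar b^2\mu(1+\log T)\lesssim L_T\,\sigma\sqrt N+L_T^3\,\mu. \tag{7}$$

Let $Z_T(p)$ be the part of $Z_T$ contributed by steps with $p_t=p$. The estimator $\hat c(p)$ is never restarted and has $\sigma^2\le\mu=c(p)\le1$. By (7), its total error is $\lesssim L_T\sqrt{Z_T(p)}+L_T^3$.

For the other estimators, extend $V_0,\dots,V_{k_T}$ up to index $2^J$ by repeating the last table. Fix $p$ and $j<J$. For a block $I$ of level $j$, let $N_I$ count the steps $t\le T$ with $p_t=p$ and $k_t\in I$. We have $\sum_IP_pD_I\le B$ and $\sum_IN_IH_I\le Z_T(p)$. By the Cauchy–Schwarz inequality and Lemma 4.3,
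$$\sum_I\sigma_I\sqrt{N_I}\le\Big(\sum_I\frac{\sigma_I^2}{H_I}\Big)^{1/2}\Big(\sum_IN_IH_I\Big)^{1/2}\lesssim L_T\sqrt{B\,Z_T(p)} .$$
By (7), the total error of $\hat\mu_j(p)$ is $\lesssim L_T^2\sqrt{BZ_T(p)}+L_T^3B$. Now sum over the $J$ levels and all pairs, and use $\sum_p\sqrt{Z_T(p)}\le\sqrt{SA\,Z_T}$. ∎

It remains to bound $Z_T$. The usual total variance argument telescopes the square of a value function. The discrepancy $d$ calls for an entropy in place of the square. For $0\le u\le B$, let
$$\psi(u)=\int_0^u\log\frac{B+\eta}{v+\eta}\,dv,\qquad\text{and put}\qquad\Phi_k(y)=\sum_{j=1}^J\psi\big(G_{k,j}(y)\big).$$
Then $0\le\psi'\le\Lambda$ and $\psi''(u)=-1/(u+\eta)$. Also $0\le\psi(u)\le\int_0^B\log(B/v)\,dv=B$.

**Lemma 4.5.** *On $\mathcal G$, for every table $V_k$ that is produced and every $p=(s,a)$,*
$$H_k(p)\le\eta+4\big(\Phi_k(s)-P_p\Phi_k\big)+4J\Lambda\,x_k(p).$$

*Proof.* If $u\ne v$ are multiples of $\eta$ in $[0,B]$, then $\max\{u,v\}+\eta\le2\max\{u,v\}$. Taylor's formula gives
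$$\psi(u)\le\psi(v)+\psi'(v)(u-v)-\tfrac14d(u,v),$$
and this also holds for $u=v$. Apply it with $G=G_{k,j}$, $u=G(y)$ and $v=G(s)$, and average over $y\sim P_p$:
$$\tfrac14\,\mathbb E\,d\big(G(y),G(s)\big)\le\psi(G(s))-\mathbb E\,\psi(G(y))+\psi'(G(s))\big(P_pG-G(s)\big).$$
By Lemma 4.2 all residuals are nonnegative, so
$$P_pG-G(s)=x_k(p)-x_{[k]_j}(p)\le x_k(p).$$
The last term above is therefore at most $\Lambda x_k(p)$. Summing over $j=1,\dots,J$ proves the lemma. ∎

**Theorem 4.6.** *Consider an SSP problem as in Section 2, and run BCQL with any $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every episode ends, and for all $K\ge1$,*
$$R_K\le2\eta T_\star K+C\Big(\iota^4\sqrt{BSA\,(C^\star_K+2\eta T_\star K)}+\iota^8BSA\Big).$$
*Here $C$ is an absolute constant, $B$ is given by (3), and $\iota=\log\frac{4SABK}{\eta\delta}$.*

*Proof.* Consider the three martingales
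$$M^c_T=\sum_{t\le T}\big(c_t-c(p_t)\big),\qquad M^V_T=\sum_{t\le T}\big(V_{k_t}(y_t)-P_{p_t}V_{k_t}\big),$$
$$M^\Phi_T=\sum_{t\le T}\big(\Phi_{k_t}(y_t)-P_{p_t}\Phi_{k_t}\big).$$
In the last two, a term is replaced by zero unless $V_{k_t}\le B$. This condition is known before the outcome of step $t$, and it always holds on $\mathcal G$.

The increments are bounded by $1$, $B$ and $JB$, respectively. To bound their conditional variances, use $\operatorname{Var}f(y)\le\mathbb E(f(y)-f(s_t))^2$ and $(u-v)^2\le B\,d(u,v)$. For $\Phi$, use also the Cauchy–Schwarz inequality over the levels and $|\psi'|\le\Lambda$. The resulting bounds are
$$c(p_t),\qquad B\,H_{k_t}(p_t),\qquad J\Lambda^2B\,H_{k_t}(p_t).$$
Apply Lemma 2.3 to each martingale with $\delta/6$, and intersect the three events with $\mathcal G$. With probability at least $1-\delta$, we have for all $T$
$$\max\Big\{M^c_T,\ M^V_T,\ M^\Phi_T,\ \sum_{t\le T}e_t,\ SB\Big\}\lesssim\Gamma_T. \tag{8}$$
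We work on this event from now on.

Fix $K$ and any step $T$ belonging to one of the first $K$ episodes. Let $U\le BK$ be the sum of $V^\star(z_\kappa)+2\eta T_\star$ over the episodes begun by step $T$.

We first record a telescoping bound. Suppose nonnegative tables $f_t$ satisfy
$$f_t\le\lambda V_{k_t},\qquad f_t-f_{t-1}\le\lambda(V_{k_t}-V_{k_{t-1}}).$$
Then
$$\sum_{t\le T}\big(f_t(s_t)-f_t(y_t)\big)\le\lambda(U+SB). \tag{9}$$
Indeed, by Lemma 4.2 the terms $f_t(s_t)$ at the first steps of episodes add up to at most $\lambda U$. At any other step $s_t=y_{t-1}$, and we pair $f_t(s_t)$ with $-f_{t-1}(y_{t-1})$. Each such pair is at most $\lambda\eta(k_t-k_{t-1})$, and $\eta k_T\le SB$. The unpaired terms $-f_t(y_t)$ are nonpositive.

The bound (9) applies to $f_t=V_{k_t}$ with $\lambda=1$. It also applies to $f_t=\Phi_{k_t}$ with $\lambda=J\Lambda$. To see this, note that $\psi$ is nondecreasing and $\Lambda$-Lipschitz with $\psi(0)=0$, and that $G_{k_t,j}-G_{k_{t-1},j}\le V_{k_t}-V_{k_{t-1}}$.

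By the definition of the residual,
$$\sum_{t\le T}c(p_t)+2\eta T=\sum_{t\le T}x_{k_t}(p_t)+\sum_{t\le T}\big(V_{k_t}(s_t)-V_{k_t}(y_t)\big)+M^V_T .$$
Using $x_{k_t}(p_t)\le e_t+\eta$, together with (8) and (9), we get
$$\sum_{t\le T}c(p_t)+\eta T\le U+C_1\Gamma_T \tag{10}$$
for an absolute constant $C_1$. In particular,
$$\sum_{t\le T}x_{k_t}(p_t)\le\sum_{t\le T}e_t+\eta T\lesssim U+\Gamma_T .$$

Next, sum Lemma 4.5 along the trajectory and apply (9) to $\Phi$:
$$\sum_{t\le T}H_{k_t}(p_t)\le\eta T+4J\Lambda\Big(U+SB+\sum_{t\le T}x_{k_t}(p_t)\Big)+4M^\Phi_T\lesssim L_T^2(U+\Gamma_T).$$
Combining this with (10) gives
$$Z_T\lesssim L_T^2U+L_T^5\sqrt{BSA\,Z_T}+L_T^6BSA .$$
Solving this quadratic inequality in $\sqrt{Z_T}$, we find
$$Z_T\lesssim L_T^2U+L_T^{10}BSA,\qquad\Gamma_T\lesssim L_T^4\sqrt{BSA\,U}+L_T^8BSA. \tag{11}$$

We can now bound the number of steps. Put $N=4SABK/(\eta\delta)$. Since $H_k\ge\eta$, we have $\eta T\le Z_T$, and (11) yields
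$$T\lesssim N\log^{10}(NT)\lesssim N\sqrt{NT}.$$
Hence $T\lesssim N^3$. This holds for every step of the first $K$ episodes, so these episodes end, and $L_{T_K}\lesssim\log N=\iota$.

Finally, take $T=T_K$, so that $U=C^\star_K+2\eta T_\star K$. By (8) and (10),
$$\sum_{t\le T}c_t=\sum_{t\le T}c(p_t)+M^c_T\le U+C_2\Gamma_T$$
for an absolute constant $C_2$. The theorem follows from (11). ∎

Since $1/\eta$ appears only inside $\iota$, the unit can be taken very small.

**Corollary 4.7.** *Let $\bar B=\max\{1,B_\star\}$ and fix $K$. Each of the following holds with probability at least $1-\delta$.*

*(i) Take $\eta=1/(K\bar T)$ for any $\bar T\ge T_\star$, or take $\eta=\underline c/K$ for any $0<\underline c\le c_{\min}$. Then*
$$R_K\lesssim\iota^4\sqrt{\bar B\,SA\,C^\star_K}+\iota^8\bar B\,SA .$$
*In particular, $R_K=\tilde O(B_\star\sqrt{SAK}+B_\star SA)$ when $B_\star\ge1$.*

*(ii) With no prior information, take $\eta=(SAK)^{-n}$ for any fixed $n\ge1$. Then*
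$$R_K=\tilde O\big(\bar B\sqrt{SAK}+\bar B\,SA+T_\star(SAK)^{1-n}\big).$$

*Proof.* In (i), both choices give $\eta T_\star K\le\bar B$; for the second, use $c_{\min}T_\star\le B_\star$. Hence $B\le3\bar B$, and the claim follows from Theorem 4.6.

For (ii), use $C^\star_K+2\eta T_\star K\le BK$ in Theorem 4.6 to get
$$R_K\lesssim\eta T_\star K+\iota^8B\big(\sqrt{SAK}+SA\big).$$
Substitute $B=\bar B+2\eta T_\star$, and note that $\sqrt{SAK}+SA\le2SAK$. ∎

## 5. Examples

Both examples are analytical; no numerical experiments are reported. The first shows that the additive term cannot be improved beyond logarithms. The second is a common task in which $c_{\min}$ may be zero.

### 5.1 Hidden Exit Example

The construction follows the idea of hiding one useful pair in an otherwise uninformative environment, as in [25].

**Proposition 5.1.** *Let $S\ge2$, $A\ge16$ and $\beta\ge2\lceil\log_2S\rceil$. For every $K\ge1$ and every algorithm, there is an SSP problem with unit costs and $B_\star=T_\star\le\beta$ on which $\mathbb E R_K\ge\beta SA/16$.*

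*Proof.* The states are the residues modulo $S$, and every episode starts at $0$. Two actions move $s$ to $2s$ and to $2s+1$. With them, any state can be reached from any other in $\lceil\log_2S\rceil$ steps.

The remaining $n=S(A-2)$ pairs are self-loops, with one exception. A hidden pair, chosen uniformly among them, leads to $g$ with probability $q=2/\beta$ and is a self-loop otherwise. Thus $B_\star\le\lceil\log_2S\rceil+\beta/2\le\beta$.

Let $N_T(p)$ count the plays of $p$ in the first $T$ steps when the algorithm runs in the environment with no exit. When $p$ is the hidden pair, the interaction can be coupled with this run until the goal is reached. So the first episode ends within $T$ steps with probability at most $q\,\mathbb E N_T(p)$. Averaged over $p$, this is at most $qT/n$. The average expected length of the first episode is therefore at least
$$\sum_{T\ge0}(1-qT/n)_+\ge\frac{n}{2q}=\frac{n\beta}{4}.$$

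With unit costs, no strategy has expected cost below $V^\star$ [1]. Later episodes thus have nonnegative expected regret. For some hidden pair, $\mathbb E R_K\ge\beta(n/4-1)\ge\beta SA/16$. ∎

For $S\ge2$, $A\ge16$, $\beta\ge2$ and $K\ge SA$, the lower bound of [3] gives unit-cost problems with $B_\star\le\beta$ and expected regret $\Omega(\beta\sqrt{SAK})$. For $K<SA$, we have $\sqrt{SAK}<SA$. Hence, under the conditions of Proposition 5.1, the worst-case expected regret is
$$\Omega\big(\beta\sqrt{SAK}+\beta SA\big)\qquad\text{for every }K\ge1,$$
whatever the memory of the algorithm. The high-probability bound of Corollary 4.7(i) has the same order up to logarithms.

### 5.2 Avoiding Failure

Suppose every episode ends in success or failure. A failing transition costs $1$, and every other transition is free. Then $V^\star(s)\le1$ is the least probability of failure among proper policies, and the total cost is the number of failures.

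Any pair that cannot fail immediately has zero cost, so the model-free guarantee of [8] is of order $K^{4/5}$. By Corollary 4.7(i), with high probability BCQL fails at most
$$C^\star_K+\tilde O\big(\sqrt{SA\,C^\star_K}+SA\big)$$
times. If some proper policy never fails, BCQL fails $\tilde O(SA)$ times in all. The bound on that policy's hitting time affects only the logarithms.

## 6. Conclusion

We have given a model-free algorithm for stochastic shortest path whose regret is minimax optimal up to logarithms, for general costs and every number of episodes. It needs no estimate of $B_\star$, and it reduces the additive term of the model-based bounds from $B_\star S^2A$ to $B_\star SA$. The proof combines a deterministic inequality for the dyadic increments of a monotone sequence with an entropy form of the total variance argument. The powers of the logarithm were not optimized. It remains open how far they can be lowered, and whether $O(SA)$ stored numbers suffice for the same regret.
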